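\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Net}{\mathcal{L}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ZIP}{Z^{\mathrm{IP}}}
\newcommand{\ZCF}{Z^{\mathrm{CF}}}
\newcommand{\ZRLX}{Z^{\mathrm{RLX}}}
\newcommand{\cint}{c^{\mathrm{int}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Bipartite Matching on General Networks: Short Proofs of the Flow Reformulation, the Scaling Laws, and the Sub-Gaussian Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching $n$ supply points to $n$ demand points at minimum total distance along a network is a basic task in transportation. Zhai and Ouyang (2026) analyze it through an equivalent convex-flow problem. For random points, they show that the expected cost has order $\sqrt n$ if the two distributions agree and order $n$ if they differ. In the first case they also show that the optimal boundary flows are centered, symmetric, and sub-Gaussian. This paper gives short, self-contained proofs of these results.

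For deterministic problems, a flow is turned into a matching by repeating one move: a surplus supply point steps across an adjacent segment. No paths or cycles have to be extracted.

For random problems, we compare the optimum with the matching that pairs the points in the order in which they were drawn. The flow of that matching is a sum of independent terms, and it differs from the optimal flow by a constant on each edge. Jensen's inequality then gives the sub-Gaussian bound for every $n$, without a limit theorem or a bounded-differences inequality. A separate argument improves the variance proxy to $n/2$ on every network, which is best possible.
\end{abstract}

\section{Introduction}

In minimum-distance bipartite matching, two point sets of equal size are paired so that the sum of the distances within pairs is as small as possible. When the points are vehicles and customers, they lie along roads and distance is measured through the road network. General assignment algorithms, such as that of \citet{kuhn}, ignore this structure, and they say little about how the cost and the traffic on each road grow with the number of points.

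One line of work replaces the pairs by a flow. \citet{tbf} reduce matching on a network to a convex program with one variable per edge. To recover a matching, they prove that an optimal flow is acyclic and pass lists of points through it in topological order. The textbook alternative is to decompose the flow into paths and cycles \citep[Theorem 3.5]{amo}. For real-valued masses, \citet{sv} give short proofs that the transport cost on a graph is a least flow cost, and that it is attained on a spanning tree.

A second line of work concerns random points. On the real line, the cost is an integral of centered counts when the two distributions agree. This yields both rates \citep{bl} and limit laws \citep{dgm}. Limit laws for the cost are also known on finite spaces \citep{sm} and in more general settings \citep{hksm}. For regular networks, \citet{zso} derive approximate formulas for the mean cost.

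The closest work is that of \citet{zo}, which joins the two lines. They prove the flow reformulation (their Theorems 1 and 2) by slicing each edge profile into layers, adding virtual points, concatenating path pieces, and invoking total unimodularity. They obtain the scaling laws (their Section 3.1) from the law of large numbers, Donsker's theorem, and a limiting optimization problem. Their sub-Gaussian theorem (Theorem 8) rests on the $\sqrt n$ law, two applications of McDiarmid's inequality, a variance estimate, and a tail analysis in two cases. We know of no other proof of that theorem.

This paper makes three contributions. First, we prove the reformulation by moving points one segment at a time (Theorem~\ref{thm:flow}). The move is the elementary step behind flow decomposition, and we claim no novelty for it. Used alone, it removes the need for acyclicity, an ordering, or a decomposition. Second, we introduce the flow of the unoptimized matching as a reference, which is the main simplification. It gives the scaling laws (Theorem~\ref{thm:scaling}) and reduces the sub-Gaussian theorem to the triangle inequality and Jensen's inequality (Theorem~\ref{thm:subg}). The latter proof uses neither Theorem~\ref{thm:flow} nor Theorem~\ref{thm:scaling}. Third, as a supplement that the other proofs do not need, we find the best universal variance proxy (Theorem~\ref{thm:sharp}).

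We allow arbitrary distributions, including ones with atoms. Two conditions left implicit by \citet{zo} are stated here because the claims fail without them. The $\sqrt n$ lower bound excludes a distribution concentrated at one point, and symmetry of the optimal flow requires that ties be broken symmetrically.

Section~\ref{sec:flow} treats the deterministic problem, Section~\ref{sec:random} treats the random problem, and Section~\ref{sec:conclusion} concludes.

\section{Convex Flow Formulation}
\label{sec:flow}

This section defines the matching and flow problems and shows that their optimal values agree. The notation follows \citet{zo}.

\subsection{Basic setting}

Let $(\V,\E)$ be a finite connected network. Edge $e$ has length $l_e>0$ and a coordinate $x\in[0,l_e]$ running from its end node $v_e^-$ to its end node $v_e^+$.\footnote{Edges of length zero can be contracted without changing any distance or optimal value. The sub-Gaussian bound of \citet{zo} also needs $l_e>0$, since its constants are divided by $l_e$.} Write $\Net$ for the union of the edges, $d$ for the shortest-path metric on $\Net$, and $L=\sum_e l_e$. Let $\Net_e(x)$ be the part of edge $e$ with coordinate at most $x$. For counting purposes, each node belongs to one incident edge, fixed in advance.

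The supply points $U=(u_1,\dots,u_n)$ and demand points $V=(v_1,\dots,v_n)$ lie in $\Net$ and may coincide. The matching cost is the minimum over permutations
\[
\ZIP=\min_{\pi}\sum_{i=1}^n d(u_i,v_{\pi(i)}).
\]
The imbalance profile of edge $e$ is
\[
S_e(x)=\#\{i:u_i\in\Net_e(x)\}-\#\{i:v_i\in\Net_e(x)\},
\]
and $\bs=(S_e(l_e))_{e\in\E}$. Let $\I^\pm$ be the node-edge matrix whose $(w,e)$ entry is $1$ if $w=v_e^\pm$ and $0$ otherwise, and let $\I=\I^+-\I^-$. The convex-flow problem is
\begin{equation}
\label{eq:cf}
\min_{\bc}\ \sum_{e\in\E}\int_0^{l_e}|S_e(x)-c_e|\dd x
\qquad\text{s.t.}\qquad \I\bc=\I^+\bs .
\end{equation}
Its value is $\ZCF$ over integer vectors and $\ZRLX$ over real vectors.

\subsection{Flows and matchings}

Choose a finite set of \emph{sites} containing the nodes and all the points. The sites cut the edges into \emph{segments}. A \emph{flow} for $(U,V)$ assigns a real number to each segment, positive in the direction of the coordinate, so that at every site
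\begin{equation}
\label{eq:cons}
\text{outflow}-\text{inflow}=\#\,\text{supply points}-\#\,\text{demand points}.
\end{equation}
Adding an empty site does not change this notion, so flows for different instances can be added. A flow for the instance with no points is a \emph{circulation}. At a position $z=(e,x)$, we write $f(z)=f_e(x)$ for the value just after $x$, or just before $x$ if $x=l_e$. The cost of $f$ is $\|f\|=\int_\Net|f(z)|\dd z$.

Condition \eqref{eq:cons} at the interior sites of edge $e$ says that, for some constant $c_e$,
\begin{equation}
\label{eq:profile}
f_e(x)=S_e(x)-c_e,\qquad 0\le x<l_e .
\end{equation}
Given \eqref{eq:profile}, the left side of \eqref{eq:cons} minus the right side equals $(\I\bc-\I^+\bs)_w$ at each node $w$. Thus \eqref{eq:cf} minimizes $\|f\|$ over flows, and integer vectors correspond to integer flows. We call $c_e$ the \emph{boundary flow} of $f$ on $e$.

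Fix a shortest path between every two locations by a measurable rule, using the same path in both directions. Let $\chi^{uv}$ be the unit flow along it from $u$ to $v$. Then
\begin{equation}
\label{eq:path}
\chi^{uv}(z)\in\{-1,0,1\},\qquad \chi^{vu}=-\chi^{uv},\qquad \|\chi^{uv}\|=d(u,v).
\end{equation}
Its boundary flows $S_e(0)-\chi^{uv}_e(0)$ also lie in $\{-1,0,1\}$. Indeed, the two terms cannot have opposite signs, because the path neither enters $u$ nor leaves $v$.

\begin{lemma}
\label{lem:toflow}
$\ZCF\le\ZIP$.
\end{lemma}

\begin{proof}
For any permutation $\pi$, the sum $\sum_i\chi^{u_iv_{\pi(i)}}$ is an integer flow for $(U,V)$. By the triangle inequality, its cost is at most $\sum_i d(u_i,v_{\pi(i)})$.
\end{proof}

In particular, \eqref{eq:cf} is feasible. Its objective tends to infinity with $\bc$, so both minima are attained and there are finitely many optimal integer vectors. For the reverse inequality, we let the flow move the points.

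\begin{lemma}
\label{lem:tomatching}
Every integer flow $f$ for $(U,V)$ satisfies $\ZIP\le\|f\|$.
\end{lemma}

\begin{proof}
If a site holds more supply than demand, then by \eqref{eq:cons} some segment carries flow away from it. Move one supply point across that segment, and reduce $|f|$ on the segment by one. This preserves \eqref{eq:cons} and lowers the cost by exactly the distance moved.

Repeat with the same sites. The sum of $|f|$ over the segments drops by one each time, so the process stops. No site then has a surplus, so every site holds equally many supply and demand points. Match them there. Each supply point has walked to its partner, and the total distance walked is at most the original cost.
\end{proof}

The passage to real flows is the standard spanning-tree argument, included for completeness; compare \citet[Lemma 4.3]{tbf} and \citet[Lemma 3.3]{sv}.

\begin{lemma}
\label{lem:integer}
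Some real flow of minimum cost is an integer flow.
\end{lemma}

\begin{proof}
Take a minimizer $f$ with the fewest nonzero segments. Suppose these contain a cycle, with unit circulation $\gamma$. The cost $\|f+t\gamma\|$ is affine in $t$ around $0$ until a segment of the cycle reaches zero, which happens in at least one direction. By optimality it is constant on this range. We thus obtain a minimizer with fewer nonzero segments, a contradiction.

The nonzero segments therefore form a forest. Deleting one of them splits its tree into two parts. Summing \eqref{eq:cons} over one part shows that its flow is an integer.
\end{proof}

Lemmas~\ref{lem:toflow} and~\ref{lem:tomatching} give the first equality below, and Lemma~\ref{lem:integer} gives the second.

\begin{theorem}
\label{thm:flow}
$\ZIP=\ZCF=\ZRLX$.
\end{theorem}

\section{Random Bipartite Matching}
\label{sec:random}

Now let all $2n$ points be independent, with $u_i\sim\mu$ and $v_i\sim\nu$ for Borel probability measures $\mu,\nu$ on $\Net$. Pairing the points by their indices gives the \emph{reference flow}
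\[
g=\sum_{i=1}^n\chi^{u_iv_i},
\]
whose boundary flows we denote by $b_e$. This matching typically has length of order $n$. When $\mu=\nu$, however, its paths largely cancel, and $g$ is small.

To make this precise, let $W$ be any of the variables $g(z)$ or $b_e$. It is a sum of $n$ independent terms in $\{-1,0,1\}$. If $\mu=\nu$, the terms are symmetric, since exchanging $u_i$ and $v_i$ reverses the $i$th path. Hence
\begin{equation}
\label{eq:walk}
\Exp W^2\le n,\qquad
\Exp\cosh(\theta W)=\Exp e^{\theta W}\le(\cosh\theta)^n\le e^{n\theta^2/2}
\qquad(\mu=\nu,\ \theta\in\R).
\end{equation}
The next lemma transfers these bounds to the optimum.

\begin{lemma}
\label{lem:compare}
Let $f$ be any optimal flow, with boundary flows $c_e$. For every position $(e,x)$,
\[
|c_e-b_e|=|f_e(x)-g_e(x)|\le\frac{2}{l_e}\|g\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:profile}, $f-g$ equals the constant $b_e-c_e$ on edge $e$. Therefore
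$l_e|c_e-b_e|\le\|f-g\|\le\|f\|+\|g\|\le2\|g\|$.
\end{proof}

The idea of bounding a boundary flow by a cost divided by $l_e$ comes from the proof of Theorem 8 in \citet{zo}. The difference here is that the bound contains no optimized quantity.

\subsection{Asymptotic Scaling}

The upper bound below integrates a pointwise variance, as is usual on the line \citep{bl}. The lower bounds use the easy half of Kantorovich duality.

\begin{theorem}
\label{thm:scaling}
If $\mu\ne\nu$, then $\Exp[\ZIP]\asymp n$. If $\mu=\nu$, then $\Exp[\ZIP]\le L\sqrt n$, and $\Exp[\ZIP]\asymp\sqrt n$ unless $\mu$ is a point mass.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:tomatching} gives $\ZIP\le\|g\|\le Ln$. If $\mu=\nu$, then \eqref{eq:walk} gives $\Exp\|g\|=\int_\Net\Exp|g(z)|\dd z\le L\sqrt n$.

For any $1$-Lipschitz function $\phi$, summing $|\phi(u)-\phi(v)|\le d(u,v)$ over an optimal matching gives
\[
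\ZIP\ge|T|,\qquad T=\sum_{i=1}^n\bigl(\phi(u_i)-\phi(v_i)\bigr).
\]
If $\mu\ne\nu$, some such $\phi$ has different means under $\mu$ and $\nu$, because Lipschitz functions are dense in $C(\Net)$. Then $|\Exp T|$ is a positive multiple of $n$.

If $\mu=\nu$ is not a point mass, take $\phi=d(\cdot,o)$ with $o$ in the support of $\mu$. The terms of $T$ are centered and have positive variance. By the central limit theorem, $\Prob(|T|\ge\sqrt n)$ has a positive limit, which gives the lower bound.
\end{proof}

The reference flow also identifies the limit of the normalized cost. Let $Z^\infty$ be the value of \eqref{eq:cf} over real vectors when $S_e(x)$ is replaced, in both the objective and $\bs$, by $\mu(\Net_e(x))-\nu(\Net_e(x))$. For $h\in L^1(\Net)$, let $N(h)$ be the minimum of $\|h+\gamma\|$ over circulations $\gamma$.

\begin{corollary}
\label{cor:limit}
$\ZIP/n\to Z^\infty$ almost surely and in mean. If $\mu=\nu$, then $\ZIP/\sqrt n\to N(G)$ in distribution, and the expectations converge. Here $G$ is the centered Gaussian element of $L^2(\Net)$ with the covariance of $\chi^{u_1v_1}$.
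\end{corollary}

\begin{proof}
The function $N$ is a seminorm bounded by $\|\cdot\|$. The flows for $(U,V)$ are exactly $g$ plus a circulation, so $\ZIP=N(g)$ by Theorem~\ref{thm:flow}. Taking expectations in \eqref{eq:profile} and in the constraint shows likewise that $Z^\infty=N(m)$, where $m=\Exp\chi^{u_1v_1}$. The strong law at each position, with Fubini's theorem and bounded convergence, gives $\|g/n-m\|\to0$ almost surely and in mean.

In a separable Hilbert space, normalized sums of centered, square-integrable i.i.d.\ elements converge in distribution to the Gaussian with the same covariance \citep[Chapter 10]{lt}. For $\mu=\nu$, this gives $g/\sqrt n\to G$ in $L^2(\Net)$, where $N$ is continuous. The expectations converge because $\Exp\|g\|^2\le L^2n$.
\end{proof}

\subsection{Sub-Gaussian Flow under Identical Distributions}

Let $\bc^{\mathrm{int}}$ be an optimal integer vector for \eqref{eq:cf}, selected by any measurable and possibly randomized rule. Exchanging $U$ and $V$ negates every $S_e$, and hence negates the set of optimal vectors. Call the rule \emph{symmetric} if the exchange also negates the selected vector in distribution. Choosing uniformly among the optimal vectors is symmetric, and so is every rule when the optimum is unique.

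\begin{theorem}
\label{thm:subg}
Let $\mu=\nu$ and $K_e=1+2L/l_e$. Under any selection rule, for all $e\in\E$, $\theta\in\R$, and $t\ge0$,
\[
\Exp\cosh(\theta\cint_e)\le\exp\Bigl(\frac{nK_e^2\theta^2}{2}\Bigr),
\qquad
\Prob(|\cint_e|\ge t)\le2\exp\Bigl(-\frac{t^2}{2nK_e^2}\Bigr).
\]
Under a symmetric rule, $\cint_e$ is centered, symmetric, and sub-Gaussian with variance proxy $nK_e^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare},
\[
|\cint_e|\le|b_e|+\frac{2}{l_e}\int_\Net|g(z)|\dd z ,
\]
and the weights on the right add up to $K_e$. Jensen's inequality and \eqref{eq:walk} therefore give
\[
\Exp\cosh(\theta\cint_e)
\le\frac1{K_e}\Bigl[\Exp\cosh(\theta K_eb_e)+\frac2{l_e}\int_\Net\Exp\cosh\bigl(\theta K_eg(z)\bigr)\dd z\Bigr]
\le e^{nK_e^2\theta^2/2}.
\]
The tail bound is Markov's inequality with $\theta=t/(nK_e^2)$, since $\cosh(\theta t)\ge e^{\theta t}/2$.

Finally, $(U,V)$ and $(V,U)$ have the same distribution. Under a symmetric rule, $\cint_e$ is therefore symmetric. It follows that $\Exp\cint_e=0$ and $\Exp\exp(\theta\cint_e)=\Exp\cosh(\theta\cint_e)$.
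\end{proof}

Some condition on ties is necessary for the last statement. Take a circle made of two unit edges oriented clockwise, let $\mu$ be uniform on their midpoints, and let $n=1$. When the two points differ, both half circles are optimal. Always choosing the clockwise one gives $\Exp\cint_e=-1/4$.

We next recover Corollary 1 of \citet{zo}, with an explicit rate.

\begin{corollary}
\label{cor:local}
If $\mu=\nu$, the expected fraction of pairs in an optimal matching whose points lie on different edges is at most $2n^{-1/2}\sum_eK_e$.
\end{corollary}

\begin{proof}
Let $f$ be the sum of the path flows of the matching. By Theorem~\ref{thm:flow}, $f$ is optimal and the triangle inequality in Lemma~\ref{lem:toflow} is an equality. So no paths cancel, and $|f|$ counts the paths on each segment. A path between different edges uses the first or last segment of some edge. The number of such paths is thus at most $\sum_e(|f_e(0)|+|f_e(l_e)|)$. By Lemma~\ref{lem:compare} and \eqref{eq:walk}, $\Exp|f_e(x)|\le K_e\sqrt n$ for every $x$.
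\end{proof}

\subsection{Extension: The Best Universal Variance Proxy}

The main results are now proved. With a little more work, the dependence on the network can be removed. We use the bounded-differences inequality in the following form. If a function $X$ of $k$ independent variables changes by at most $1$ when any one of them is changed, then $\Exp e^{\theta(X-\Exp X)}\le e^{k\theta^2/8}$; see \citet{mcd} and \citet[Section 6.1]{blm}. The cycle exchange below is a standard device in the sensitivity analysis of network flows \citep{gv}.

\begin{theorem}
\label{thm:sharp}
Let $\mu=\nu$, and let $f$ be an optimal integer flow selected by any rule. For every position $z$, $\theta\in\R$, and $t\ge0$,
\[
\Exp\cosh(\theta f(z))\le e^{n\theta^2/4},\qquad \Prob(|f(z)|\ge t)\le2e^{-t^2/n}.
\]
\end{theorem}

\begin{proof}
Call an optimal integer flow \emph{extremal} if its absolute value at $z$ is as large as possible. Let $p$ and $q$ be extremal for two instances that differ in the location of at most one point, and use the same sites for both. We claim that $|p(z)-q(z)|\le1$.

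Suppose instead that, say, $p(z)-q(z)\ge2$. Direct each segment on which $p\ne q$ according to the sign of $p-q$, and let $\sigma$ be the segment of $z$. By \eqref{eq:cons}, the net inflow of $p-q$ into any set of sites is at most $1$. The set of sites reachable from the head of $\sigma$ has no outflow, so it must contain the tail of $\sigma$. Hence $\sigma$ lies on a directed cycle. Let $\gamma$ be its unit circulation.

On each segment, $p-\gamma$ and $q+\gamma$ lie between $p$ and $q$ and have sum $p+q$. By convexity,
\begin{equation}
\label{eq:exchange}
|p-\gamma|+|q+\gamma|\le|p|+|q|.
\end{equation}
Since $p$ and $q$ are optimal, so are $p-\gamma$ and $q+\gamma$, and \eqref{eq:exchange} is an equality on every segment. Extremality gives $|p(z)-1|\le|p(z)|$ and $|q(z)+1|\le|q(z)|$. Both inequalities are strict, as consecutive integers differ in absolute value. This contradicts equality on $\sigma$ and proves the claim.

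Applied to a single instance, the claim shows that all extremal flows have the same value $X$ at $z$. Exchanging $U$ and $V$ negates $X$, so $X$ is symmetric. By the claim, the bounded-differences inequality applies with $k=2n$ and gives $\Exp\cosh(\theta X)\le e^{n\theta^2/4}$. Both bounds now follow from $|f(z)|\le|X|$ and Markov's inequality.
\end{proof}

If $\mu$ has no atom at $v_e^-$, then $\cint_e=-f_e(0)$ almost surely, and the proxy $nK_e^2$ in Theorem~\ref{thm:subg} can be replaced by $n/2$. No smaller value works for all networks. On a path of two equal edges with uniform $\mu$, the flow through the middle node is a difference of two independent $\mathrm{Binomial}(n,1/2)$ variables, and its variance is $n/2$.

\section{Conclusion}
\label{sec:conclusion}

The reformulation, the scaling laws, and the sub-Gaussian theorem of \citet{zo} follow from two elementary observations. First, an integer flow can be spent one unit at a time to walk the supply points to the demand points. Second, an optimal flow differs on each edge from a sum of independent path flows by a constant, and the cost of that sum controls the constant.

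We have not revisited the smoothing and resistance approximations of that paper, or its running-time claims. The walking procedure of Lemma~\ref{lem:tomatching} is meant as a proof and can be slower than their construction. Our arguments also rely on the cost being the distance itself, so they do not directly cover squared distances or congestion.

\section*{Notation table}
\begin{tabular}{ll}
$\Net$, $d$, $l_e$, $L$ & network, its metric, length of edge $e$, total length\\
$U$, $V$, $\mu$, $\nu$ & supply and demand points, and their distributions\\
$S_e$, $\bs$ & imbalance profile of edge $e$, vector of edge totals\\
$\ZIP$, $\ZCF$, $\ZRLX$ & least cost of a matching, an integer flow, a real flow\\
$f$, $c_e$, $\|f\|$ & a flow, its boundary flow on $e$, its cost\\
$\chi^{uv}$ & unit flow along a shortest path from $u$ to $v$\\
$g$, $b_e$ & reference flow and its boundary flow on $e$\\
$N$ & $L^1$ distance to the space of circulations\\
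$K_e$ & the constant $1+2L/l_e$
\end{tabular}

\end{document}
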